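# How Far Can DCT+ Be Pruned? Tight Bounds for Single-Stage Conversion Between Graph Fourier Transforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** After a rank-$k$ update of a graph Laplacian, the new graph Fourier transform (GFT) is the old one followed by a transition matrix, which is dense in general. We determine how far this stage can be pruned. For any base graph with simple spectrum, the transition matrix is within $\epsilon$, in operator norm, of a matrix with $O(nk\epsilon^{-2}\log^2(2+\epsilon^2n/k))$ nonzero entries. Our main result is that this count, capped at $n^2$, is optimal for small $\epsilon$ and large $n/k$. It is required for a path cut into $k+1$ equal pieces and, with $k=1$, for every self-loop or edge update of the path by a fixed weight. The lower bound also covers nonlinear, adaptive and randomized schemes, provided that the outputs share no intermediate values. In the same examples, zeroing entries without rescaling the others leaves $\Omega(n^2)$ entries. Finally, for a boundary self-loop and a source with inverse-square spectrum, the best mean-squared error with $N\le n$ entries has order $\log^2N/N$, whereas a square low-frequency block has error $\Omega(N^{-1/2})$.

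**Index Terms:** Graph Fourier transform, DCT+, pruning, lower bounds, Cauchy matrices, spectral sparsification.

## 1. Introduction

Video encoders evaluate several transforms on each residual block. Many of these are GFTs of a path graph with one modified edge or self-loop. Fernández-Menduiña, Pavez and Ortega [1] call the GFTs of rank-one updates of the path DCT+. Building on [2, 3], they write each one as a discrete cosine transform (DCT) followed by a scaled Cauchy matrix. This gives an $O(n\log n+n\log(1/\epsilon))$ algorithm and lets all candidate transforms share one DCT.

To make each additional candidate cheap, [1] prunes the Cauchy stage to a $c_p\times c_p$ low-frequency block and bounds the error in terms of the signal. Later work sparsifies the stage to obtain integer transforms [4], and similar stages appear in factorizations of Karhunen–Loève transforms [5, 6]. To our knowledge, the number of entries needed for a given accuracy has not been determined.

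General sparsification results do not settle this question. For an orthogonal matrix, Braverman et al. [7] use $O(n\epsilon^{-2}\nu^2\log n)$ entries, where $\nu$ is the largest $\ell_1$ norm of a row or column. This is $O(n\epsilon^{-2}\log^3n)$ when entries decay like $1/|i-j|$. It gives nothing for general rank-one updates, where $\nu$ can have order $\sqrt n$. Their lower bound concerns a specially constructed matrix and measures the energy missing from each row. For entries of size $1/|i-j|$, that argument yields only $\Omega(n/\epsilon^2)$.

In this paper, we find the worst-case order in size, rank and accuracy simultaneously. We prove a lower bound for the updates used in [1] and for conversion from one long DCT to several short ones (Theorem 3.1). At fixed small error, a DCT+ coefficient must read $\Omega(\log^2n)$ DCT coefficients on average. Hence pruning alone cannot reach $O(n\log n)$ cost with a worst-case guarantee. We match this bound for arbitrary base graphs with simple spectrum, with no dependence on eigenvalue gaps (Theorem 3.2). We also show that the retained entries must be rescaled (Theorem 3.3). For smooth signals, we find a pattern of optimal order, which nearly squares the error of the square block at equal cost (Theorem 3.4).

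The upper bound uses the near/far splitting familiar from multipole eigensolvers [8] and displacement structure [9]. We combine it with an equal-mass partition like that of Nazarov and Peller [10], and with the sparsification theorem of Batson, Spielman and Srivastava [11]. In the lower bound, adaptivity is handled by a standard Gaussian argument from information-based complexity [12].

**Notation.** Matrices and vectors are bold, indices start at $0$, and logarithms have base $2$. We write $\|\mathbf M\|$ for the operator norm, $\|\mathbf M\|_F$ for the Frobenius norm, $|\mathbf M|$ for the entrywise absolute value, and $\mathrm{nnz}(\mathbf M)$ for the number of nonzero entries. Also, $\langle\mathbf M,\mathbf W\rangle=\sum M_{ij}W_{ij}$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ are absolute, except that they may depend on $A$ for local updates (Definition 2.2) and on $\rho$ in Theorem 3.4.

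## 2. Preliminaries

**Definition 2.1 (Transition matrix).** Let $\tilde{\mathbf L}=\mathbf U\,\mathrm{diag}(\boldsymbol\lambda)\mathbf U^\top$ and $\mathbf L=\mathbf X\,\mathrm{diag}(\boldsymbol\mu)\mathbf X^\top$ be real symmetric $n\times n$ matrices, with $\mathbf U$ and $\mathbf X$ orthogonal. Suppose that $\mathrm{rank}(\mathbf L-\tilde{\mathbf L})\le k$, where $1\le k\le n$. The transition matrix is $\mathbf T=\mathbf X^\top\mathbf U$.

If $\mathbf s$ holds the old transform coefficients, then $\mathbf T\mathbf s$ holds the new ones. Moreover,

$$\mathrm{diag}(\boldsymbol\mu)\mathbf T-\mathbf T\,\mathrm{diag}(\boldsymbol\lambda)=\mathbf X^\top(\mathbf L-\tilde{\mathbf L})\mathbf U \tag{1}$$

has rank at most $k$. For $k=1$, this is the Cauchy structure used in [1].

### 2.1. Updates of the path

For the unweighted path, $\lambda_j=2-2\cos\theta_j$ with $\theta_j=\pi j/n$. The DCT basis is $u_0(t)=n^{-1/2}$ and $u_j(t)=\sqrt{2/n}\cos(\theta_j(t+\frac12))$ for $j\ge1$.

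**Definition 2.2 (Local updates and splits).** Let $\tilde{\mathbf L}$ be the path Laplacian, and fix $A\ge1$.

- A *local update* is $\mathbf L=\tilde{\mathbf L}+\rho\mathbf v\mathbf v^\top$ with $\|\mathbf v\|_2=1$, $\|\mathbf v\|_1\le A$ and $1/A\le|\rho|\le A$. Here $k=1$, and $\mathbf X$ is any orthonormal eigenbasis.
- A *split* removes $k$ edges to leave $k+1$ paths of equal length. Here $\mathbf X$ consists of the DCT bases of the pieces.

Local updates include adding a self-loop at any vertex and adding, removing or reweighting any edge, when the change in weight is fixed. The asymmetric discrete sine transform (ADST) corresponds to $\mathbf v=\mathbf e_0$ and $\rho=1$.

### 2.2. Cost model

**Definition 2.3 (Direct scheme).** A direct scheme has one measurable procedure for each output $i$. The procedure reads entries of $\mathbf s$ one at a time and returns a number $\hat p_i$. Its choices of entries, its stopping time and its answer may depend on the values it has itself read, and on shared randomness independent of $\mathbf s$.

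The scheme has *error $\epsilon$* if $\mathbb E\|\hat{\mathbf p}-\mathbf T\mathbf s\|_2^2\le\epsilon^2\|\mathbf s\|_2^2$ for all $\mathbf s$. Its *cost* is the supremum over $\mathbf s$ of the expected number of reads, summed over all procedures.

A matrix $\mathbf S$ with $\|\mathbf T-\mathbf S\|\le\epsilon$ gives a direct scheme with error $\epsilon$ and cost $\mathrm{nnz}(\mathbf S)$.

## 3. Main results

Define

$$\Phi(n,k,\epsilon)=\min\left\{n^2,\ \frac{nk}{\epsilon^2}\log^2\Big(2+\frac{\epsilon^2n}{k}\Big)\right\}.$$

**Theorem 3.1.** *There are $\epsilon_0>0$ and $n_0$, depending at most on $A$, with the following property. For a local update or a split with $n/k\ge n_0$, and for $0<\epsilon\le\epsilon_0$, every direct scheme with error $\epsilon$ has cost $\gtrsim\Phi(n,k,\epsilon)$.*

The next result shows that these examples are the hardest possible up to constants, and that a fixed sparse matrix suffices.

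**Theorem 3.2.** *In Definition 2.1, let $\tilde{\mathbf L}$ have distinct eigenvalues. For every $0<\epsilon\le1$, there is a matrix $\mathbf S$ with*

$$\|\mathbf T-\mathbf S\|\le\epsilon,\qquad \mathrm{nnz}(\mathbf S)\lesssim\Phi(n,k,\epsilon).$$

*Moreover, $\big\|\,|\mathbf T|\,\big\|\lesssim\sqrt k\,\log(2n/k)$.*

For $k=1$, the last inequality follows from the classical bound on triangular truncation [13]. Applying it to each of $k$ successive rank-one stages would give only $(C\log n)^k$. The order $\sqrt k\log(2n/k)$ is attained by splits with large $n/k$, by Lemma 4.1(c).

We next compare rescaling with deletion, and worst-case error with error on white noise.

**Theorem 3.3.** *Under the assumptions of Theorem 3.1:*

*(i) If $\|\mathbf T-\mathbf S\|\le\epsilon_0$ and $|S_{ij}|\le g|T_{ij}|$ for all $i,j$, then $\mathrm{nnz}(\mathbf S)\gtrsim n^2/g$.*

*(ii) If $\|\mathbf T-\mathbf S\|_F^2\le\epsilon^2n$, then $\mathrm{nnz}(\mathbf S)\gtrsim\min\{n^2,nk/\epsilon^2\}$.*

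*Under the assumptions of Theorem 3.2, the order in (ii) can be achieved by zeroing entries of $\mathbf T$.*

Taking $g=1$ shows that thresholding, banding and block pruning need $\Omega(n^2)$ entries for small worst-case error. The block of [1], however, is designed for smooth signals. A Gaussian field with precision $\tilde{\mathbf L}+n^{-2}\mathbf I$ has DCT variances of order $n^2/(j+1)^2$, which motivates the following model.

**Theorem 3.4.** *Let $\mathbf L$ be the Laplacian of the path with a self-loop of fixed weight $\rho>0$ at vertex $0$. Let the $s_j$ be centered and uncorrelated, with variances $(j+1)^{-2}$. There is $N_0=N_0(\rho)$ such that, for $N_0\le N\le n$,*

$$\min_{\mathrm{nnz}(\mathbf S)\le N}\mathbb E\|(\mathbf T-\mathbf S)\mathbf s\|_2^2\asymp\frac{\log^2N}{N}.$$

*Every $\mathbf S$ supported on the leading $c_p\times c_p$ block, with $c_p^2\le N$, has mean-squared error $\gtrsim N^{-1/2}$.*

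In this range, mean-squared error $\epsilon^2$ costs $\Theta(\epsilon^{-2}\log^2(1/\epsilon))$ entries, against $\Omega(\epsilon^{-4})$ for the square block.

**Remark 1.** As in [1], setup work is not counted. Multistage algorithms, including Fast DCT+ and multipole methods, share intermediate values and fall outside Definition 2.3. Section 4.6 extends the lower bound to linear schemes with limited sharing.

## 4. Proofs and extensions

### 4.1. Test matrices

The lower bounds rest on one fact: each dyadic range of frequency distances carries absolute mass of order $n\sqrt k$, and a matrix of low rank detects this mass.

**Lemma 4.1.** *There is $K\ge1$, depending at most on $A$, such that the following holds for local updates and splits. For each scale $m=k2^\ell\le n/K$, with integer $\ell\ge0$, there is a matrix $\mathbf W_m$ with entries in $[-1,1]$. These matrices have disjoint supports, and:*

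*(a) each row of $\mathbf W_m$ has at most $Km$ nonzero entries, and $\mathrm{rank}\,\mathbf W_m\le Kkn/m$;*

*(b) $|T_{ij}|\le K\sqrt k/m$ on the support of $\mathbf W_m$;*

*(c) $\langle\mathbf T,\mathbf W_m\rangle\ge n\sqrt k/K$.*

By increasing $K$, we may assume in the proof that $n/m$ exceeds any given constant. A dyadic interval means an interval $[a2^h,(a+1)2^h)$ with integers $a,h\ge0$.

#### 4.1.1. Splits

Put $q=k+1$ and $n'=n/q$. Index the rows by the piece $\beta\in\{0,\dots,k\}$ and its frequency $f\in\{0,\dots,n'-1\}$. Row $(\beta,f)$ has eigenvalue $\lambda_{qf}$.

We have $\mathbf L-\tilde{\mathbf L}=-\sum_{\beta=1}^k\mathbf v_\beta\mathbf v_\beta^\top$, where $\mathbf v_\beta=\mathbf e_{\beta n'-1}-\mathbf e_{\beta n'}$. For $j\ge1$,

$$\mathbf v_\beta^\top\mathbf u_j=2\sqrt{2/n}\,\sin(\theta_j/2)\sin(\pi j\beta/q).$$

For $f\ge1$, the first value of the short DCT vector is $\sqrt{2/n'}\cos(\theta_{qf}/2)$, and its last value is $(-1)^f$ times the first. Hence (1) gives

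$$(\lambda_{qf}-\lambda_j)\,T_{(\beta,f),j}=\frac{4\sqrt q}{n}\cos\frac{\theta_{qf}}2\,\sin\frac{\theta_j}2\;B_{(\beta,f),j}, \tag{2}$$

where

$$B_{(\beta,f),j}=\sin\frac{\pi j\beta}{q}-(-1)^f\sin\frac{\pi j(\beta+1)}{q}.$$

The matrix $\mathbf B$ has entries in $[-2,2]$. Its rank is at most $k$, since its rows are combinations of the vectors $(\sin(\pi j\beta/q))_j$ with $1\le\beta\le k$. If $q\nmid j$, then $\sum_{\beta=0}^{k}\sin^2(\pi j\beta/q)=q/2$, and so

$$\sum_\beta\big(B_{(\beta,f),j}^2+B_{(\beta,f+1),j}^2\big)=2q. \tag{3}$$

Let $w=2^{\ell+1}$, so that $2m\le qw\le4m$. There are $\asymp n/m$ dyadic intervals of length $4w$ inside $[n'/4,3n'/4]$. For each one, form the rectangle of entries with $j/q$ in its first quarter and $f$ in its last quarter. Set $\mathbf W_m=\mathbf B/2$ on these rectangles and zero elsewhere.

The interval is the smallest dyadic interval containing both $j/q$ and $f$. Thus different scales have disjoint supports. Each rectangle has size $qw\times qw$ and rank at most $k$, which proves (a).

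On a rectangle, both angles in (2) lie in $[\pi/4,3\pi/4]$, and $\lambda_{qf}-\lambda_j\asymp m/n$. Each entry of $\mathbf T$ is therefore the entry of $\mathbf B$ times a positive factor of order $\sqrt k/m$. This proves (b). By (3), the squared entries of $\mathbf B$ on a rectangle sum to $q(q-1)w^2\asymp m^2$. Summing over the rectangles proves (c).

#### 4.1.2. Local updates

Sort $\boldsymbol\mu$ increasingly, and put $\mathbf z=\mathbf U^\top\mathbf v$ and $\mathbf y=\rho\mathbf X^\top\mathbf v$. Then (1) reads

$$(\mu_i-\lambda_j)T_{ij}=y_iz_j. \tag{4}$$

We will find linearly many rows and columns on which $|y_i|$ and $|z_j|$ have order $n^{-1/2}$.

*Columns.* We have $z_j^2\le2A^2/n$ and $\sum z_j^2=1$. Let $\gamma=1/(32A^2)$. For large $n$, the indices outside $[\gamma n,(1-\gamma)n]$ contribute at most $1/4$ to this sum. So do the indices with $z_j^2<1/(4n)$. The set $\mathcal G$ of remaining indices therefore has size at least $n/(4A^2)$.

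For $j\in\mathcal G$ and every $l$,

$$|\lambda_l-\lambda_j|=4\left|\sin\frac{\theta_l+\theta_j}2\sin\frac{\theta_l-\theta_j}2\right|\asymp\frac{|l-j|}{n}. \tag{5}$$

Rank-one interlacing gives $\lambda_{i-1}\le\mu_i\le\lambda_{i+1}$, with $\lambda_{-1}=-\infty$ and $\lambda_n=+\infty$. Consequently, $1+n|\mu_i-\lambda_j|\gtrsim1+|i-j|$.

*Rows.* Fix $j\in\mathcal G$. Put $\zeta=\lambda_j+\mathrm i/n$ and $\psi=\mathbf v^\top(\tilde{\mathbf L}-\zeta\mathbf I)^{-1}\mathbf v$. The spectral expansion gives $\operatorname{Im}\psi\ge nz_j^2\ge1/4$.

To bound $|\psi|$, write $2-\zeta=\omega+\omega^{-1}$ with $|\omega|<1$. Reflecting the Green's function of the infinite path at the two ends gives

$$(\tilde{\mathbf L}-\zeta\mathbf I)^{-1}_{tt'}=\frac1{\omega^{-1}-\omega}\sum_{l\in\mathbb Z}\Big(\omega^{|t-t'+2nl|}+\omega^{|t+t'+1+2nl|}\Big).$$

Here $|\omega^{-1}-\omega|^2=|\zeta(4-\zeta)|\gtrsim1$. Taking imaginary parts in the definition of $\omega$ gives $|\omega|^{-1}-|\omega|\ge1/n$. Hence $|\omega|^{-2}\ge1+1/n$ and $|\omega|^{2n}\le1/2$. All entries of the resolvent are thus bounded by a constant, and $\|\mathbf v\|_1\le A$ yields $|\psi|\lesssim1$.

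By the Sherman–Morrison formula,

$$\operatorname{Im}\,\mathbf v^\top(\mathbf L-\zeta\mathbf I)^{-1}\mathbf v=\frac{\operatorname{Im}\psi}{|1+\rho\psi|^2}\gtrsim1.$$

The left side equals $\rho^{-2}\sum_i ny_i^2/(1+n^2(\mu_i-\lambda_j)^2)$. Therefore, for a constant $c_0>0$,

$$\sum_i\frac{ny_i^2}{1+(i-j)^2}\ge c_0\qquad(j\in\mathcal G).$$

Summed over $j$, the terms with $|i-j|>D$ total at most $2nA^2/D$. Choose a constant integer $D$ that makes this at most $c_0|\mathcal G|/4$. For at least half of the $j\in\mathcal G$, the terms with $|i-j|\le D$ then sum to at least $c_0/2$. Each such $j$ has a partner $i$ with $|i-j|\le D$ and $|y_i|\gtrsim n^{-1/2}$. Conversely, $|y_iz_j|\le|\mu_i-\lambda_j|\lesssim1/n$ by (4) and interlacing, so $|y_i|\asymp n^{-1/2}$.

*Rectangles.* Keep every $(2D+2)$th such column. This gives columns $j_0<\dots<j_{M-1}$, with $M\asymp n$, and distinct partners $i_0,\dots,i_{M-1}$. By (4), (5) and interlacing,

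$$\mathrm{sgn}(y_{i_a})\,\mathrm{sgn}(z_{j_b})\,T_{i_aj_b}\asymp\frac1{j_a-j_b}\qquad(a>b). \tag{6}$$

There are $h\asymp n/m$ dyadic intervals of length $4m$ in $[0,M)$. For each one, take $b$ in its first quarter and $a$ in its last, and set $(\mathbf W_m)_{i_aj_b}=\mathrm{sgn}(y_{i_a})\,\mathrm{sgn}(z_{j_b})$. Set all other entries to zero.

The supports are disjoint as before. Each rectangle has size $m\times m$ and rank one, giving (a). Since $j_a-j_b\ge2m$ on it, (6) gives (b). Let $\Delta_1,\dots,\Delta_h$ be the differences between the last and first column index in each interval. They sum to at most $n$. By (6) and Cauchy–Schwarz,

$$\langle\mathbf T,\mathbf W_m\rangle\gtrsim\sum_{l=1}^h\frac{m^2}{\Delta_l}\ge\frac{m^2h^2}{n}\gtrsim n.$$

This proves (c) and completes the proof of Lemma 4.1. ∎

### 4.2. Proof of Theorem 3.1

Set $\epsilon_0=1/(5K^2)$ and $x=\epsilon^2n/k$. Assume first that $x\ge2K$. Let $\mathcal M$ be the set of scales in $[k/\epsilon^2,n/K]$, and let $\Lambda=|\mathcal M|$. Then $\Lambda\ge\lfloor\log(x/K)\rfloor\gtrsim\log(2+x)$.

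Let $\mathbf P_m$ be the orthogonal projection onto the row space of $\mathbf W_m$. Draw $\mathbf s$ from the centered Gaussian distribution with covariance

$$\boldsymbol\Sigma=\mathbf I+\frac1\Lambda\sum_{m\in\mathcal M}\frac mk\,\mathbf P_m.$$

By Lemma 4.1(a), $\operatorname{tr}\boldsymbol\Sigma\le2Kn$. The projections will force a scheme to reproduce the mass at every scale. The identity term will prevent it from doing so with a few large weights.

#### 4.2.1. Reduction to a sparse matrix

Consider a scheme with error $\epsilon$ and cost $N$. Let $J_i$ be the set of indices read by procedure $i$. For a fixed set $J$, write

$$(\mathbf T\mathbf s)_i=\mathbf a_{i,J}^\top\mathbf s+\xi_{i,J},$$

where $\mathbf a_{i,J}$ is the least-squares predictor supported on $J$. The residual $\xi_{i,J}$ is centered and independent of $\mathbf s_J$.

Once the shared randomness is fixed, $\mathbf s_J$ determines both the event $\{J_i=J\}$ and the answer on that event. Thus

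$$\mathbb E\big[(\hat p_i-(\mathbf T\mathbf s)_i)^2\,\mathbf 1_{\{J_i=J\}}\big]\ge\Pr(J_i=J)\,\mathbb E\xi_{i,J}^2.$$

Let $\mathbf S$ be the random matrix with rows $\mathbf a_{i,J_i}^\top$, and put $\mathbf E=\mathbf T-\mathbf S$. Summing over $i$ and $J$ gives $\mathbb E\operatorname{tr}(\mathbf E\boldsymbol\Sigma\mathbf E^\top)\le\epsilon^2\operatorname{tr}\boldsymbol\Sigma$. Also, $\mathbb E\,\mathrm{nnz}(\mathbf S)\le N$. By Markov's inequality, some realization has $\mathrm{nnz}(\mathbf S)\le3N$ and

$$\|\mathbf E\|_F^2+\frac1\Lambda\sum_{m\in\mathcal M}\frac mk\|\mathbf E\mathbf P_m\|_F^2\le6K\epsilon^2n. \tag{7}$$

#### 4.2.2. Counting entries

We have $\mathbf W_m\mathbf P_m=\mathbf W_m$ and $\|\mathbf W_m\|_F^2\le Knm$. By Cauchy–Schwarz and (7),

$$\sum_{m\in\mathcal M}|\langle\mathbf E,\mathbf W_m\rangle|\le\sum_{m\in\mathcal M}\sqrt{Knm}\,\|\mathbf E\mathbf P_m\|_F\le\sqrt6\,K\epsilon\Lambda n\sqrt k\le\frac{\Lambda n\sqrt k}{2K}.$$

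Let $\mathcal U$ be the union of the supports of these $\mathbf W_m$. The supports are disjoint, so Lemma 4.1(c) gives

$$\sum_{\mathcal U}|S_{ij}|\ge\frac{\Lambda n\sqrt k}{2K}. \tag{8}$$

On the other hand, (a) and (b) give

$$\sum_{\mathcal U}T_{ij}^2\le\sum_{m\in\mathcal M}\frac{K^3nk}{m}\le2K^3\epsilon^2n. \tag{9}$$

Together with (7), this implies $\sum_{\mathcal U}S_{ij}^2\le16K^3\epsilon^2n$. Applying Cauchy–Schwarz to (8), we obtain

$$3N\ge\mathrm{nnz}(\mathbf S)\ge\frac{nk\Lambda^2}{64K^5\epsilon^2}.$$

If $x<2K$, the scheme also has the larger error $\epsilon'=\sqrt{2Kk/n}$. This is at most $\epsilon_0$ when $n/k\ge n_0=50K^5$. The case already proved then gives $N\gtrsim n^2$. ∎

### 4.3. Proof of Theorem 3.2

#### 4.3.1. Separating near and far entries

**Lemma 4.2.** *Let $I$ be a closed interval of length $|I|\ge0$. The submatrix $\mathbf G$ of $\mathbf T$ with $\mu_i\in I$ and $\mathrm{dist}(\lambda_j,I)>|I|$ satisfies $\|\mathbf G\|_F^2\le4k$. The same holds with the two spectra exchanged.*

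*Proof.* Shift both spectra so that $I$ is centered at $0$. On the submatrix, $\lambda_j\ne0$ and $\max|\mu_i|\le\frac13\min|\lambda_j|$. Let $\mathbf D_\mu$ and $\mathbf D_\lambda$ be the corresponding diagonal matrices. The matrix $\mathbf H=\mathbf G-\mathbf D_\mu\mathbf G\mathbf D_\lambda^{-1}$ has norm at most $4/3$, and rank at most $k$ by (1). Also, $|H_{ij}|\ge\frac23|G_{ij}|$. Hence $\|\mathbf G\|_F\le\frac32\|\mathbf H\|_F\le2\sqrt k$. ∎

Let $\Omega=\{(i,j):\mu_i\ne\lambda_j\}$.

**Lemma 4.3.** *For all unit vectors $\mathbf a,\mathbf b$ and every integer $m\ge1$, there is $\mathcal N\subseteq\Omega$ with*

$$\sum_{\mathcal N}a_i^2b_j^2\le\frac{20}{m},\qquad\sum_{\Omega\setminus\mathcal N}T_{ij}^2\le32km.$$

*Proof.* Place mass $a_i^2$ at $\mu_i$ and mass $b_j^2$ at $\lambda_j$. Scan the distinct eigenvalues from left to right. Start a group at the next unused value, and extend it as long as its mass stays at most $1/m$.

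Every group has mass at most $1/m$ or is a single point. Any two consecutive groups have combined mass above $1/m$. The total mass is $2$, so there are at most $4m$ groups. Their convex hulls are disjoint closed intervals.

Call two such intervals $I,J$ *close* if $\mathrm{dist}(I,J)\le\min(|I|,|J|)$, allowing $I=J$. On each side, $I$ is close to at most one interval of length at least $|I|$, because a second one would lie at distance greater than $|I|$. Hence there are at most $5\cdot4m$ ordered close pairs.

Let $\mathcal N$ consist of the $(i,j)\in\Omega$ whose intervals are close. A single-point interval is close only to itself, and that pair contributes nothing to $\Omega$. Each remaining close pair contributes at most $m^{-2}$ to the first sum, which proves the first bound.

Every entry of $\Omega\setminus\mathcal N$ belongs to a submatrix from Lemma 4.2, for the shorter of its two intervals. There are at most $8m$ such submatrices, which proves the second bound. ∎

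**Lemma 4.4.** *Let $\mathbf F$ be obtained from $\mathbf T$ by zeroing entries, including all entries outside $\Omega$. If $\|\mathbf F\|_F^2\le32k2^h$ for an integer $h\ge0$, then $\big\||\mathbf F|\big\|\le36\sqrt k\,(h+2)$.*

*Proof.* Fix nonnegative unit vectors $\mathbf a,\mathbf b$. For $0\le\ell\le h$, let $\mathcal N_\ell$ be the set from Lemma 4.3 with $m=2^\ell$. Put an entry of $\Omega$ in class $\ell$ if $\mathcal N_\ell$ is the first set that omits it. Put it in class $h+1$ if no set omits it.

On class $\ell$, we have $\sum F_{ij}^2\le32k2^\ell$, using the hypothesis when $\ell=h+1$. We also have $\sum a_i^2b_j^2\le40\cdot2^{-\ell}$. This is immediate for $\ell=0$, and otherwise the class lies in $\mathcal N_{\ell-1}$. By Cauchy–Schwarz, each class contributes at most $\sqrt{1280k}<36\sqrt k$ to $\mathbf a^\top|\mathbf F|\mathbf b$. ∎

#### 4.3.2. Rescaling a subset of the far entries

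**Proposition 4.5 ([11]).** *Let $\mathbf Q=\sum_e\mathbf f_e\mathbf f_e^\top$ be a finite sum with $\mathbf f_e\in\mathbb R^d$, and let $0<\delta<1$. There are weights $w_e\ge0$, of which $O(d/\delta^2)$ are nonzero, such that $(1-\delta)\mathbf Q\preceq\sum_ew_e\mathbf f_e\mathbf f_e^\top\preceq(1+\delta)\mathbf Q$.*

We use the following routine consequence.

**Lemma 4.6.** *If $\mathbf F\in\mathbb R^{n\times n}$, $\big\||\mathbf F|\big\|<\kappa$ and $0<\epsilon\le\kappa$, then some $\hat{\mathbf F}$ satisfies $\|\mathbf F-\hat{\mathbf F}\|\le\epsilon$ and $\mathrm{nnz}(\hat{\mathbf F})\lesssim n\kappa^2/\epsilon^2$.*

*Proof.* Let $\boldsymbol\Gamma=\begin{bmatrix}0&|\mathbf F|\\|\mathbf F|^\top&0\end{bmatrix}$. The vector $(\mathbf g;\mathbf h)=\sum_{l\ge0}(\boldsymbol\Gamma/\kappa)^l\mathbf 1$ is positive. It satisfies $|\mathbf F|\mathbf h\le\kappa\mathbf g$ and $|\mathbf F|^\top\mathbf g\le\kappa\mathbf h$ entrywise. Define

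$$\mathbf f_{ij}=\sqrt{|F_{ij}|}\,\Big(\sqrt{h_j/g_i}\;\mathbf e_i\,;\ \mathrm{sgn}(F_{ij})\sqrt{g_i/h_j}\;\mathbf e_j\Big)\in\mathbb R^{2n}.$$

The upper-right block of $\mathbf Q=\sum\mathbf f_{ij}\mathbf f_{ij}^\top$ is $\mathbf F$. Its diagonal blocks are diagonal matrices with entries in $[0,\kappa]$, so $\|\mathbf Q\|\le2\kappa$. Apply Proposition 4.5 with $\delta=\epsilon/(2\kappa)$ and take the upper-right block, $\hat F_{ij}=w_{ij}F_{ij}$. ∎

We can now prove the theorem. Since the $\lambda_j$ are distinct, each row has at most one entry outside $\Omega$. Apply Lemma 4.3 with $a_i=b_j=n^{-1/2}$, and let $\mathbf T_0$ retain the entries in $\mathcal N$ and those outside $\Omega$. Then

$$\mathbf T=\mathbf T_0+\mathbf F,\qquad\mathrm{nnz}(\mathbf T_0)\le n+\frac{20n^2}{m},\qquad\|\mathbf F\|_F^2\le32km. \tag{10}$$

If $x=\epsilon^2n/k\le1$, take $\mathbf S=\mathbf T$. Otherwise, use $m=2^h$ with $h=\lceil\log x\rceil$. Then $\mathrm{nnz}(\mathbf T_0)\lesssim nk/\epsilon^2$. By Lemma 4.4, Lemma 4.6 applies with $\kappa=37\sqrt k\,(h+2)$. The matrix $\mathbf S=\mathbf T_0+\hat{\mathbf F}$ has the required error and sparsity.

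For the bound on $|\mathbf T|$, apply Lemma 4.4 to all entries in $\Omega$, with $h=\lceil\log(n/k)\rceil$. The remaining entries form columns with disjoint supports and norms at most $1$. They add at most $1$ to the norm. ∎

### 4.4. Proof of Theorem 3.3

If $\|\mathbf E\|\le\epsilon_0$, Lemma 4.1(a) gives

$$|\langle\mathbf E,\mathbf W_m\rangle|\le\epsilon_0\sqrt{\mathrm{rank}\,\mathbf W_m}\;\|\mathbf W_m\|_F\le\frac{n\sqrt k}{5K}. \tag{11}$$

For (i), take the largest scale, so that $m>n/(2K)$. By (c) and (11), $\langle\mathbf S,\mathbf W_m\rangle\ge n\sqrt k/(2K)$. By (b), each nonzero entry of $\mathbf S$ contributes at most $gK\sqrt k/m$. Thus $\mathrm{nnz}(\mathbf S)\ge n^2/(4gK^3)$.

For (ii), take the largest scale with $m<k/(4K^3\epsilon^2)$. One exists because $m=k$ qualifies. Suppose that $\mathrm{nnz}(\mathbf S)\le nm/(2K^2)$. By (b) and (c), the entries of $\mathbf T$ in the support of $\mathbf W_m$ but outside that of $\mathbf S$ have absolute sum at least $n\sqrt k/(2K)$. There are at most $Knm$ of them, so their squares sum to at least $nk/(4K^3m)>\epsilon^2n$. This is a contradiction. Since $m\gtrsim\min\{n,k/\epsilon^2\}$, (ii) follows.

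For the matching upper bound, let $x=\epsilon^2n/k$. If $x\ge32$, take $\mathbf T_0$ from (10) with $m=\lfloor x/32\rfloor$. Otherwise, keep all of $\mathbf T$. ∎

### 4.5. Proof of Theorem 3.4

The mean-squared error is $\sum_{i,j}(T_{ij}-S_{ij})^2/(j+1)^2$. The square block omits every column $j\ge c_p$, and these columns have unit norm. Its error is therefore at least $\sum_{j=c_p}^{n-1}(j+1)^{-2}\gtrsim N^{-1/2}$.

*Entry estimates.* Let $n$ be large, $i\le3n/4$ and $j\le n/2$. All entries of $\mathbf z=\mathbf U^\top\mathbf e_0$ are nonzero, so interlacing is strict. Thus $\mu_i=2-2\cos\phi_i$ with $\theta_i<\phi_i<\theta_{i+1}\le4\pi/5$.

The eigenvector is $x(t)=a\cos(\phi_i(n-\frac12-t))$, and its extension satisfies $x(-1)=(1-\rho)x(0)$. Normalization gives

$$a^{-2}=\frac n2+\frac{\sin2n\phi_i}{4\sin\phi_i}\in[n/4,n].$$

For the lower bound here, the second term is negative only if $\phi_i>\pi/(2n)$, in which case $\sin\phi_i\ge1/n$. Next,

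$$|a|\sin\phi_i=|x(-1)-e^{\mathrm i\phi_i}x(0)|=|1-\rho-e^{\mathrm i\phi_i}|\,|x(0)|\asymp|x(0)|.$$

Hence $|y_i|\asymp\phi_i/\sqrt n$. Since $|z_j|\asymp n^{-1/2}$, equation (4) yields

$$|T_{ij}|\asymp\frac{\phi_i}{n\,|\phi_i^2-\theta_j^2|}.$$

In particular, $|T_{ij}|\lesssim1/|i-j|$ when $|i-j|\ge2$, and $|T_{ij}|\gtrsim1/i$ when $i>j$.

For the rows $i>3n/4$, we have $\mu_i-\lambda_j\gtrsim1$. By (4), these rows contribute $\lesssim1/n$ to the squared norm of column $j$. Therefore

$$\sum_{i:\,|i-j|>w}T_{ij}^2\lesssim1/w\qquad(j\le n/2,\ 1\le w\le n). \tag{12}$$

*Upper bound.* For an integer $2\le H\le n/2$, keep the entries with $j<H$ and $|i-j|\le H/(j+1)$. There are $O(H\log H)$ of them. By (12), the error is

$$\lesssim\sum_{j<H}\frac1{(j+1)H}+\frac1H\lesssim\frac{\log H}{H}.$$

Choose $H=\lfloor cN/\log N\rfloor$ with a small constant $c$.

*Lower bound.* There are $\gtrsim H\log H$ pairs with $j<i$ and $i(j+1)\le H$. Take $H=\lceil CN/\log N\rceil$, with $C$ large enough to give at least $2N$ pairs. For $N_0$ large, $H\le n/2$. At least $N$ of these entries are absent from $\mathbf S$, and each contributes $\gtrsim H^{-2}$ to the error. The total is $\gtrsim N/H^2\asymp\log^2N/N$. ∎

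### 4.6. Extension to shared features and repeated eigenvalues

Suppose that all outputs may use $r$ common linear measurements for free. This covers, for example, a free low-frequency block with $c_p=r$. The proof below adapts the untouched-submatrix argument from matrix rigidity [14].

**Corollary 4.7.** *Under the assumptions of Theorem 3.1, let $\mathrm{rank}\,\mathbf R\le r$, with $r\ge1$, and suppose that $\|\mathbf T-\mathbf R-\mathbf S\|\le\epsilon$. If $\tau=\epsilon^4n/(kr)$ exceeds a sufficiently large constant, then $\mathrm{nnz}(\mathbf S)\gtrsim nk\epsilon^{-2}\log^2\tau$.*

*Proof.* We may assume that $\mathrm{nnz}(\mathbf S)\le nk\epsilon^{-2}\log^2\tau$. Put $\mathbf M=\mathbf R+\mathbf S$ and $d=\lceil8K^3k\epsilon^{-2}\log^2\tau\rceil$. At most $n/(8K^3)$ rows of $\mathbf S$ have more than $d$ nonzero entries. Discard these rows and zero them in each $\mathbf W_m$. This reduces $\langle\mathbf T,\mathbf W_m\rangle$ by at most $n\sqrt k/(8K)$ and preserves (11).

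Select each column independently with probability $1/(d+1)$. Keep the remaining rows in which $\mathbf S$ vanishes on all selected columns. On the resulting submatrix, $\mathbf M=\mathbf R$ has rank at most $r$ and norm at most $2$. Its squared Frobenius norm is therefore at most $4r$.

In a row that was not discarded, an entry with $S_{ij}=0$ survives with probability at least $1/(e(d+1))$. Taking expectations, the sum of $M_{ij}^2$ over all such entries is at most $4e(d+1)r$. These entries contribute at most $\sqrt{4e(d+1)r\,Knm}$ to $\langle\mathbf M,\mathbf W_m\rangle$. For a small constant $c$, this is at most $n\sqrt k/(8K)$ whenever $m\le cnk/(dr)$.

For each such scale, (c) and (11) show that $\sum|M_{ij}|\ge n\sqrt k/(2K)$ on the common support of $\mathbf S$ and $\mathbf W_m$. The interval $[k/\epsilon^2,\,cnk/(dr)]$ has endpoint ratio $\asymp\tau/\log^2\tau$, so it contains $\gtrsim\log\tau$ scales. On the union of their supports, $\sum M_{ij}^2\lesssim\epsilon^2n$ by (9) and $\|\mathbf T-\mathbf M\|\le\epsilon$. Cauchy–Schwarz completes the proof. ∎

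Thus, at fixed $k$ and fixed small $\epsilon$, a sparse stage with $O(n)$ entries needs $\Omega(n)$ linear measurements in addition to the DCT.

**Remark 2.** If $\tilde{\mathbf L}$ has repeated eigenvalues, Theorem 3.2 holds for every $\mathbf U$ and a suitable eigenbasis $\mathbf X$. Perturb $\boldsymbol\lambda$ to distinct values while keeping $\mathbf U$ and $\mathbf L-\tilde{\mathbf L}$ fixed. Then pass to a convergent subsequence of the eigenbases and sparse approximations.

**Remark 3.** The hardness of splits does not depend on their repeated eigenvalues. Add a self-loop of weight $\eta\beta$ at the first vertex of piece $\beta$. The total update has rank at most $2k$. Each eigenvalue of a piece increases strictly with the loop weight, so the spectrum is simple for small $\eta>0$. For $\eta$ small enough, the transition matrix changes by at most $\epsilon$, up to signs and row order. Theorem 3.1 with error $2\epsilon\le\epsilon_0$ then gives the same order.

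## 5. Conclusion

For small $\epsilon$ and large $n/k$, the hardest rank-$k$ updates of a base matrix with simple spectrum need $\Theta(\Phi(n,k,\epsilon))$ reads when outputs share no intermediate values. The ADST and the other local updates of the path attain this order for $k=1$, and equal splits attain it for larger $k$. For the smooth source of Theorem 3.4, a band that narrows with frequency improves on the square block and is optimal up to constants. Our results are asymptotic. We have not optimized the constants or run experiments, so the savings at current codec block sizes remain to be measured.

## References

[1] S. Fernández-Menduiña, E. Pavez, and A. Ortega, "Fast DCT+: A family of fast transforms based on rank-one updates of the path graph," in *Proc. IEEE ICASSP*, 2025. arXiv:2409.08970.

[2] J. R. Bunch, C. P. Nielsen, and D. C. Sorensen, "Rank-one modification of the symmetric eigenproblem," *Numer. Math.*, vol. 31, 1978.

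[3] D. Fasino, "Orthogonal Cauchy-like matrices," *Numer. Algor.*, vol. 92, 2023.

[4] S. Fernández-Menduiña et al., "INT-DTT+: Low-complexity data-dependent transforms for video coding," preprint, 2025.

[5] Y. A. Reznik, "Exact fast factorizations of the AR(1) Karhunen–Loève transform," arXiv:2609.20221, 2026.

[6] M. A. Thornton, "Karhunen–Loève transforms of autoregressive windows based on matched symmetry groups," arXiv:2611.11624, 2026.

[7] V. Braverman, R. Krauthgamer, A. Krishnan, and S. Sapir, "Near-optimal entrywise sampling of numerically sparse matrices," in *Proc. COLT*, 2021. arXiv:2011.01777.

[8] M. Gu and S. C. Eisenstat, "A divide-and-conquer algorithm for the symmetric tridiagonal eigenproblem," *SIAM J. Matrix Anal. Appl.*, vol. 16, 1995.

[9] B. Beckermann and A. Townsend, "On the singular values of matrices with displacement structure," *SIAM J. Matrix Anal. Appl.*, vol. 38, 2017.

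[10] F. Nazarov and V. Peller, "Lipschitz functions of perturbed operators," *C. R. Math. Acad. Sci. Paris*, vol. 347, 2009.

[11] J. Batson, D. A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM Rev.*, vol. 56, 2014.

[12] G. W. Wasilkowski, "Information of varying cardinality," *J. Complexity*, vol. 2, 1986.

[13] S. Kwapień and A. Pełczyński, "The main triangle projection in matrix spaces and its applications," *Studia Math.*, vol. 34, 1970.

[14] M. A. Shokrollahi, D. A. Spielman, and V. Stemann, "A remark on matrix rigidity," *Inform. Process. Lett.*, vol. 64, 1997.
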